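# A SHORT PROOF OF PROCESS CONSISTENCY FOR ADABOOST

Claude

*Autonomous unpublished manuscript*

Jiang's process consistency theorem says that AdaBoost, stopped at a suitable time, has a prediction error converging to the Bayes error. We give a short elementary proof. It needs no population version of the algorithm, no clipping of the fit and no complexity bound for real-valued functions. The theorem's completeness condition has two readings. If it is a property of the base hypothesis space, valid for every admissible predictor distribution, we obtain the whole theorem, including approximate weak learning, without the compactness condition. If it is imposed only for the distribution generating the data, we show that the statement is false.

*Key words and phrases.* AdaBoost, Bayes error, completeness, consistency, early stopping, VC dimension.

## 1. Introduction.

The AdaBoost algorithm [Freund and Schapire (1997)] may overfit when it is never stopped. Does it at least pass close to the Bayes rule on the way? Jiang (2004) called this property *process consistency*. His proof shows, by induction over the rounds, that each sample hypothesis and coefficient approaches a population counterpart. It then invokes a theorem of Breiman (2000) on the population algorithm.

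Later proofs compare the fit with a fixed reference function instead [e.g., Zhang and Yu (2005) and Bickel, Ritov and Zakai (2006)]. In this way Bartlett and Traskin (2007) showed that unmodified AdaBoost is consistent after $n^a$ rounds, $0<a<1$. The simplest proof we know is the streamlined one of Schapire and Freund (2012), Theorem 12.2; see Telgarsky (2013) for a comparison. These last two proofs establish a convergence rate for the optimization, clip the fit to an interval, account for the clipping error, and bound the complexity of the clipped linear combinations. To reach the Bayes error, both assume that linear combinations of base hypotheses can approach the minimal exponential cost.

We keep the reference function and remove most of the rest.

- We cap the *loss* at one fixed level instead of clipping the fit. This can only lower the sample cost and leaves the minimal population cost unchanged, so it creates no error term.
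- After $t$ rounds the capped loss is a bounded function of $t+1$ signs. Only the frequencies of sign patterns have to converge, and the coefficients play no role.
- The optimization step needs only the exact one-round identity of AdaBoost, convexity and the divergence of the harmonic series.

We also derive the assumption on the minimal cost from completeness, in one paragraph.

One qualification must be stated at the outset. Jiang lists completeness in $L_2(P_X)$ among the conditions on the base hypothesis space. We prove his theorem when that condition holds for every admissible $P_X$, as it does for trees. We also prove it whenever the population convergence used in his argument is true. On the most literal reading, with completeness for one $P_X$ only, no proof is possible, and we give a counterexample. The counterexample occupies Section 5 and is not used in the proof of consistency.

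## 2. Notation and main results.

The data $S=(X_i,Z_i)_1^n$ are independent copies of $(X,Z)\in[0,1]^d\times\{\pm1\}$, with law $P$ and empirical law $P_n$. Put
$$p(x)=P(Z=1\mid X=x),\qquad F_{\mathrm B}=\tfrac12\log\{p/(1-p)\},$$
$$C_n(F)=n^{-1}\sum_{i=1}^n e^{-Z_iF(X_i)},\qquad C_\infty(F)=Ee^{-ZF(X)},\qquad L_\infty(F)=P[Z\ne\operatorname{sgn}F(X)].$$
Here sgn takes values in $\{\pm1\}$, and $L_\infty(F_{\mathrm B})$ is the Bayes error.

Let $H$ be a set of $\pm1$-valued functions on $[0,1]^d$. We say that $G$ has *weight at most $B$* if it is a finite sum $\sum\beta_jg_j$ with $g_j\in H$ and $\sum|\beta_j|\le B$. As usual, all functions, selections and suprema are assumed measurable.

The AdaBoost fits are defined as follows.

1. Start from $F_n^0=0$.
2. For $t=1,2,\dots$, define the linear functional
$$\tilde\Delta_n^{t-1}(f)=n^{-1}\sum_{i=1}^ne^{-Z_iF_n^{t-1}(X_i)}Z_if(X_i).$$
Choose $f_n^t\in H$ to make $|\tilde\Delta_n^{t-1}|$ large, and set
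$$F_n^t=F_n^{t-1}+\alpha_n^tf_n^t,\qquad\text{where }\tanh\alpha_n^t=\tilde\Delta_n^{t-1}(f_n^t)/C_n(F_n^{t-1}).$$

Like Jiang, we allow approximate maximizers. We require only that, for each fixed $t$,
$$\xi_n^t\equiv\sup_{f\in H}|\tilde\Delta_n^{t-1}(f)|-|\tilde\Delta_n^{t-1}(f_n^t)|=o_p(1)\qquad\text{as }n\to\infty.$$
The algorithm is *exact* if every $\xi_n^t$ is zero. Infinite coefficients occur with probability tending to zero (Lemma 2), and any convention may be used for them.

Jiang's conditions are these.

(Ia) $P_X$ has a Lebesgue density.

(Ib) $F_{\mathrm B}$ is continuous on $[0,1]^d$.

(IIa) $\operatorname{span}H$ is dense in $L_2(P_X)$.

(IIb) $H$ has finite VC dimension $V$.

(IIc) $H$ is compact in $L_2(P_X)$.

Read as a condition on $H$ alone, (IIa) becomes

(IIa\*) $\operatorname{span}H$ is dense in $L_2(Q)$ for every distribution $Q$ admitted by (Ia).

The consequence of it that we use is

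(III) $\inf_{G\in\operatorname{span}H}C_\infty(G)=C_\infty(F_{\mathrm B})$.

**THEOREM 1** (Process consistency). *Assume* (Ia), (Ib), (IIa\*) *and* (IIb), *or, more generally,* (Ib), (IIb) *and* (III). *Then there is a nonrandom sequence $t_n$ such that*
$$\lim_{n\to\infty}E_SL_\infty(F_n^{t_n})=L_\infty(F_{\mathrm B}).$$
*In particular, $\inf_tE_SL_\infty(F_n^t)\to L_\infty(F_{\mathrm B})$.*

**THEOREM 2** (Completeness for one distribution is not enough). *There exist $P$ and $H$ satisfying* (Ia), (Ib), (IIa), (IIb) *and* (IIc), *with $d=1$, for which exact AdaBoost, however ties are broken, satisfies*
$$\limsup_{n\to\infty}\ \inf_{t\ge1}E_SL_\infty(F_n^t)>L_\infty(F_{\mathrm B}).$$

**REMARKS.**

1. Trees with more than $d$ leaves, Jiang's principal example, satisfy (IIa\*) [Breiman (2004)]. For them (III) is also immediate: their span contains the step functions on rectangular grids, which approximate $F_{\mathrm B}$ uniformly.

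2. Jiang uses (IIa) only to quote from Breiman (2000) that the population fits $F_\infty^t$, defined with $P$ in place of $P_n$, converge to $F_{\mathrm B}$ in $L_2(P_X)$. This convergence implies (III), by Lemma 5. So Theorem 1 covers every case in which the original argument is valid. In the example of Theorem 2, it is the quoted convergence that fails.

3. Theorem 1, like the original, does not specify $t_n$. The remark at the end of Section 3 shows that, for exact AdaBoost, any $t_n\to\infty$ with $t_n=o(n/\log n)$ will do.

### 2.1. *Three preparatory lemmas.*

The first lemma is deterministic. Write $a_s=|\alpha_n^s|$.

**LEMMA 1** (Step sizes). *Suppose the coefficients are finite. Let $G$ have weight at most $B$, let $\varepsilon>0$, and put $B_s=B+a_1+\dots+a_s$. If $C_n(F_n^t)>C_n(G)+2\varepsilon$, then*
$$\sum_{s=1}^ta_s^2\le1/\varepsilon\qquad\text{and}\qquad(a_s+\xi_n^s)B_{s-1}\ge2\varepsilon\quad\text{for }1\le s\le t.\tag{1}$$

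Under (Ib), let $M=1+\exp(2\max|F_{\mathrm B}|)$, so that $p$ and $1-p$ are both at least $1/M$. Define the *capped cost*
$$\bar C(F)=E\min\{e^{-ZF(X)},M\}.$$

**LEMMA 2** (From sample to population). *Assume* (Ib) *and* (IIb), *and fix $t$ and $\varepsilon>0$. With probability tending to $1$, all coefficients are finite and $\bar C(F_n^t)\le C_n(F_n^t)+\varepsilon$.*

**LEMMA 3** (From cost to prediction error). *Under* (Ib), *every real-valued $F$ satisfies*
$$\{L_\infty(F)-L_\infty(F_{\mathrm B})\}^2\le2\{\bar C(F)-C_\infty(F_{\mathrm B})\}.$$

### 2.2. *Proof of Theorem 1.*

The first set of conditions implies (III), by Lemma 4 in Section 4. Fix $\varepsilon>0$ and choose $G$, of weight at most some $B$, with $C_\infty(G)\le C_\infty(F_{\mathrm B})+\varepsilon$. Put
$$b_s=\frac{\varepsilon}{B+\sqrt{s/\varepsilon}}.$$
Since the harmonic series diverges, we can fix $t$ with $\sum_{s=1}^tb_s^2>1/\varepsilon$.

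By the law of large numbers, the assumption on $\xi_n^s$ and Lemma 2, with probability tending to $1$ the coefficients are finite and
$$C_n(G)\le C_\infty(F_{\mathrm B})+2\varepsilon,\qquad\xi_n^s\le b_s\ \ (s\le t),\qquad\bar C(F_n^t)\le C_n(F_n^t)+\varepsilon.$$

On this event $C_n(F_n^t)\le C_n(G)+2\varepsilon$. Otherwise (1) would hold. Its first part and the Cauchy–Schwarz inequality would give $B_{s-1}\le B+\sqrt{s/\varepsilon}$. Its second part would then give $a_s\ge2b_s-\xi_n^s\ge b_s$ for all $s\le t$, contradicting the first part.

Hence $\bar C(F_n^t)\le C_\infty(F_{\mathrm B})+5\varepsilon$ with probability tending to $1$. Since $L_\infty\le1$, Lemma 3 yields
$$\limsup_{n\to\infty}E_SL_\infty(F_n^t)\le L_\infty(F_{\mathrm B})+\sqrt{10\varepsilon}.$$
As $\varepsilon$ is arbitrary, there are times $\tau_j$ and sample sizes $n_1<n_2<\cdots$ such that $E_SL_\infty(F_n^{\tau_j})\le L_\infty(F_{\mathrm B})+1/j$ for $n\ge n_j$. Take $t_n=\tau_j$ for $n_j\le n<n_{j+1}$. □

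## 3. Proof of the preparatory lemmas.

**PROOF OF LEMMA 1.** Write $c_s=C_n(F_n^s)$. Since $e^{-\alpha zf}=\cosh\alpha-zf\sinh\alpha$, the definition of $\alpha_n^s$ gives
$$c_s=c_{s-1}/\cosh a_s,\qquad|\tilde\Delta_n^{s-1}(f_n^s)|=c_{s-1}\tanh a_s.\tag{2}$$
In particular, $1=c_0\ge\dots\ge c_t>2\varepsilon$. From $\cosh a\ge1+a^2/2$ we get
$$\tfrac12\sum_{s=1}^ta_s^2\le\prod_{s=1}^t\cosh a_s=\frac1{c_t}\le\frac1{2\varepsilon}.$$
Next, $G-F_n^{s-1}$ has weight at most $B_{s-1}$, and $c_{s-1}\tanh a_s\le a_s$. Convexity of the exponential therefore gives
$$2\varepsilon\le c_{s-1}-C_n(G)\le\tilde\Delta_n^{s-1}(G-F_n^{s-1})\le B_{s-1}(a_s+\xi_n^s).\qquad\square$$

Identity (2) is due to Freund and Schapire (1997), and the last display is a variant of Lemma 3 of Mukherjee, Rudin and Schapire (2013). Playing such an inequality against square-summable steps goes back to Jones (1987). Bickel, Ritov and Zakai (2006) did so for boosting with a lower bound on the curvature, which (2) makes unnecessary here.

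**PROOF OF LEMMA 2.** We use two standard facts [Devroye, Györfi and Lugosi (1996), Chapter 13 and Theorem 12.5]. First, a class of VC dimension $V$ has at most $(n+1)^V$ restrictions to any $n$ points. Second, if a class $\mathcal A$ of sets picks out at most $m$ subsets from any $n$ points, then
$$P_S\Big[\sup_{A\in\mathcal A}|P_n(A)-P(A)|>\eta\Big]\le8me^{-n\eta^2/32}\qquad\text{for all }\eta>0.\tag{3}$$

Call a set of the form
$$\{(x,z):z=v_0,\ f_1(x)=v_1,\dots,f_t(x)=v_t\},\qquad f_s\in H,\ v_s=\pm1,$$
a *$t$-pattern*. The $t$-patterns pick out at most $2^{t+1}(n+1)^{Vt}$ subsets from any $n$ points. By (3), the supremum $U_n^t$ of $|P_n-P|$ over them is $o_p(1)$.

If $F$ is any linear combination of $f_1,\dots,f_t\in H$, then $\min\{e^{-zF(x)},M\}$ is constant on each of the $2^{t+1}$ patterns they define. Hence
$$\bar C(F)\le n^{-1}\sum_{i=1}^n\min\{e^{-Z_iF(X_i)},M\}+2^{t+1}MU_n^t\le C_n(F)+2^{t+1}MU_n^t.$$

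Finally, a coefficient can be infinite only if some set $\{zf(x)=v\}$, with $f\in H$ and $v=\pm1$, contains no observation. Such a set is the union of two 1-patterns and has probability at least $1/M$. This forces $U_n^1\ge1/(2M)$, an event whose probability tends to zero. □

**PROOF OF LEMMA 3.** Put $\mu=2p-1$ and $D=\{\operatorname{sgn}F\ne\operatorname{sgn}F_{\mathrm B}\}$. Given $X=x$, the cost of $F_{\mathrm B}$ is $r=2\sqrt{p(1-p)}=\sqrt{1-\mu^2}$, and the capped cost of $F$ is
$$h=p\min\{e^{-F},M\}+(1-p)\min\{e^F,M\}.$$
If either minimum equals $M$, then $h\ge1\ge r$. Otherwise
$$h=pe^{-F}+(1-p)e^F=\cosh F-\mu\sinh F.$$
This is at least $r$ by the arithmetic–geometric mean inequality, and it is at least $1$ on $D$, where $\mu F\le0$. In every case $h-r\ge(1-r)1_D\ge\frac12\mu^21_D$. Therefore
$$\{L_\infty(F)-L_\infty(F_{\mathrm B})\}^2=(E|\mu|1_D)^2\le E\mu^21_D\le2E(h-r).\qquad\square$$

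Without the cap, Lemma 3 is an inequality of Zhang (2004).

**REMARK** (Explicit stopping times). For exact AdaBoost, the bound $C_n(F_n^t)\le C_n(G)+2\varepsilon$ in Section 2.2 holds for all large $t$ at once, so only Lemma 2 limits the growth of $t$. Write
$$\min\{e^{-zF(x)},M\}=\int_0^M1\{e^{-zF(x)}>u\}\,du.$$
The sets in the integrand are half-spaces in the vector $(zf_s(x))_{s\le t}$, and half-spaces in $\mathbb R^t$ have VC dimension $t+1$. As $F$ and $u$ vary, these sets thus pick out at most $(n+1)^{Vt+t+1}$ subsets. By (3), Lemma 2 remains true with $t=t_n=o(n/\log n)$. Every such sequence with $t_n\to\infty$ is therefore consistent, including the stopping times of Bartlett and Traskin (2007).

## 4. Lemmas related to condition (III).

**LEMMA 4.** *Conditions* (Ia), (Ib) *and* (IIa\*) *imply* (III).

**PROOF.** Let $c$ be the infimum in (III), and take $G_k\in\operatorname{span}H$ with $C_\infty(G_k)\to c$. Then
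$$E\big(e^{-ZG_j/2}-e^{-ZG_k/2}\big)^2=C_\infty(G_j)+C_\infty(G_k)-2C_\infty\Big(\frac{G_j+G_k}2\Big)\le C_\infty(G_j)+C_\infty(G_k)-2c.$$
So $e^{-ZG_k/2}$ converges in $L_2(P)$, and $e^{-ZG_k}$ converges in $L_1(P)$ to some $W(X,Z)$ with $EW=c$. Passing to an almost surely convergent subsequence and using $0<p<1$, we get $W(x,1)W(x,-1)=1$ for $P_X$-almost all $x$.

For $f\in H$ and real $a$, we have $EWe^{-aZf(X)}=\lim_kC_\infty(G_k+af)\ge EW$. Differentiating at $a=0$ gives
$$\int gf\,dP_X=0,\qquad\text{where }g=pW(\cdot,1)-(1-p)W(\cdot,-1)\in L_1(P_X).$$
Let $Q$ be the distribution proportional to $(1+|g|)\,dP_X$. It has a Lebesgue density, and the bounded function $g/(1+|g|)$ is orthogonal to $H$ in $L_2(Q)$. By (IIa\*), $g=0$ almost everywhere. Together with $W(x,1)W(x,-1)=1$, this gives $W=e^{-ZF_{\mathrm B}(X)}$. Hence $c=C_\infty(F_{\mathrm B})$. □

The first step is the familiar parallelogram argument for projections [compare Csiszár (1975)]. The limit $W$ is the dual optimum that Telgarsky, Dudík and Schapire (2015) construct using Orlicz spaces.

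The next lemma is needed only for Remark 2.

**LEMMA 5.** *If* (Ib) *holds and $F_\infty^t\to F_{\mathrm B}$ in $L_2(P_X)$, then* (III) *holds.*

**PROOF.** Fix $0<\lambda<1$. Since $C_\infty(F_\infty^t)\le1$, the variables $\exp\{-\lambda ZF_\infty^t(X)\}$ are bounded in $L_{1/\lambda}(P)$, and so are uniformly integrable. Thus $C_\infty(\lambda F_\infty^t)\to C_\infty(\lambda F_{\mathrm B})$. Now let $\lambda\uparrow1$, and recall that $F_{\mathrm B}$ is bounded and minimizes $C_\infty$. □

## 5. Completeness for one distribution: proof of Theorem 2.

Condition (IIa) does not exclude an integrable function, not square integrable, that is orthogonal to $H$. We use such a function to force errors early in the process. A second region, on which $H$ fits noise quickly, forces errors at all later times.

### 5.1. *The construction.*

Let $\delta=2^{-8}$ and $\theta=\delta^5$. Take disjoint closed intervals $I_1,I_2,I_3\subset[0,1]$, and let $X$ be uniform within each, with the following parameters.

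| | $I_1$ | $I_2$ | $I_3$ |
|---|---|---|---|
| Probability | $1-\delta-\theta$ | $\theta$ | $\delta$ |
| Value of $p$ | $1-\theta$ | $1/3$ | $2/3$ |

Extend $p$ continuously to $[0,1]$ with values in $(0,1)$. Then (Ia) and (Ib) hold. We identify each $I_j$ affinely with $[0,1]$; lengths and $dx$ refer to this coordinate.

Let $J(x)$ be the least $j\ge1$ such that the binary digit of $x$ in place $j^2$ is $1$. It is defined almost everywhere and equals $j$ on a set of length $2^{-j}$. Hence $w=2^{J/2}$ satisfies
$$w\ge1,\qquad\int_0^1w^{3/2}\,dx<\infty,\qquad\int_0^1w^2\,dx=\infty.$$
Given the first $m$ digits, $J$ is at most $\sqrt m$ plus a variable distributed as $J$. So every dyadic interval $R$ of length $2^{-m}$ satisfies
$$\int_Rw\,dx\le2^{-m+\sqrt m/2}\int_0^1w\,dx.\tag{4}$$
Let $\nu$ be the signed measure equal to $w\,dx$ on $I_1$, to $-w\,dx$ on $I_2$, and to zero elsewhere. A *pair* is a union $A$ of two subintervals of $[0,1]$, possibly empty, with $\nu(A)=0$.

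Next cut $I_3$ into two equal intervals, the *cells* of level $0$. If level $k-1$ has $q$ cells, cut each of them into $q^2$ equal cells of level $k$. Label these $q^2$ cells by the points of the affine plane over the field with $q$ elements. Level $k$ then has $q^3=2^{3^k}$ cells. A *line* is the union of the $q$ cells along a line of one of these planes, at any level.

Define
$$H=\{1-2\cdot1_A:A\text{ is a pair or a line}\}.$$
The constant $1$ belongs to $H$, so each such $1_A$ has weight at most $1$. Also,
$$\int F\,d\nu=0\qquad\text{for all }F\in\operatorname{span}H.\tag{5}$$

**LEMMA 6.** *This $H$ satisfies* (IIa), (IIb) *and* (IIc).

**PROOF.** For (IIa), let $g\in L_2(P_X)$ be orthogonal to $H$. The measure $d\rho=g\,dP_X$ then vanishes on all pairs, and in particular on all subintervals of $I_3$. Two subintervals of $I_1$ with equal $\nu$-mass form pairs with one and the same subinterval of $I_2$, so they have equal $\rho$-mass. Cutting $I_1$ into $2^m$ intervals of equal $\nu$-mass, for every $m$, shows that $\rho$ is a multiple of $\nu$ on $I_1$. Since $w$ is not square integrable, the multiple is zero. Each subinterval of $I_2$ forms a pair with its copy in $I_1$, so $\rho$ vanishes on $I_2$ as well. Thus $g=0$.

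For (IIb), pairs shatter no five points. Any two lines are nested, are disjoint, or meet in exactly one cell. Suppose lines shatter $\{x_1,x_2,x_3,x_4\}$. The lines picking out $\{x_1,x_2,x_3\}$ and $\{x_1,x_2,x_4\}$ meet in a cell containing $x_1,x_2$ but not $x_3$. Similarly, some cell contains $x_1,x_3$ but not $x_2$. This is impossible, because any two cells are nested or disjoint. So $H$ is a union of two VC classes and is itself a VC class.

For (IIc), a sequence of pairs has a subsequence whose endpoints converge, and the limit is a pair because $\nu$ has a density. A sequence of lines either has a constant subsequence or converges in measure to the empty pair. □

**LEMMA 7.** *Let $k\ge1$ and $N=2^{3^k}$. If $D$ is a union of level-$k$ cells, then $1_D$ has weight at most $3N^{5/6}$.*

**PROOF.** Write $N=q^3$. We apply the classical inversion formula for line sums in each of the $q$ planes of level $k$. On one plane, let $\varphi$ be $1_D$ minus its mean, and put $\varphi(\ell)=\sum_{y\in\ell}\varphi(y)$ for each line $\ell$. Each point lies on $q+1$ lines, and two points lie on exactly one. Hence
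$$\sum_{\ell\ni y}\varphi(\ell)=q\varphi(y),\qquad\text{that is,}\qquad\varphi=q^{-1}\sum_\ell\varphi(\ell)1_\ell.$$
Multiplying the first identity by $\varphi(y)$ and summing gives $\sum_\ell\varphi(\ell)^2\le q^3$. There are at most $2q^2$ lines, so $\varphi$ has weight at most $\sqrt2\,q^{3/2}$ by the Cauchy–Schwarz inequality. Restoring the mean with $q$ parallel lines adds weight at most $q$. The total over the $q$ planes is at most $3q^{5/2}$. □

### 5.2. *The sample.*

Let $k$ be large, $N=2^{3^k}$ and $n=\theta N$. From now on, cells are those of level $k$. Cut each of $I_1$ and $I_2$ into $K=N^{8/9}$ equal dyadic *blocks*.

Call an observation *exceptional* if it lies in $I_1$ with label $-1$, lies in $I_2$, or shares a cell with another observation. Each possibility has probability at most $\theta$. For large $k$, the following hold together with probability at least $1/3$.

(a) At most $6\theta n$ observations are exceptional.

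(b) At most $\delta n$ observations have label $-1$, and at least $\delta n/4$ of these lie in $I_3$.

(c) Each block of $I_1$ contains at least $n/(2K)$ observations with label $1$. Each block of $I_2$ contains at least $\theta n/(2K)$ with label $-1$.

(d) The $X_i$ are distinct and all coefficients are finite.

Indeed, (a) has probability at least $1/2$ by Markov's inequality. The others have probability tending to $1$: (b) by the law of large numbers, (c) by Chernoff's bound and a union bound, since $n/K=\theta N^{1/9}$, and (d) by Lemma 2.

Fix such a sample and any $t\ge1$. Put $F=F_n^t$ and $\Lambda=\sum_{s\le t}a_s$. It suffices to bound $L_\infty(F)-L_\infty(F_{\mathrm B})$ below by a positive constant. All constants below, and the meaning of "large $k$," are independent of $t$ and of the sample.

Each member of $H$ is nonconstant on at most four of the cells and blocks. Writing $\operatorname{osc}_RF=\sup_RF-\inf_RF$ and summing over all cells and blocks $R$, we get
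$$\sum_R\operatorname{osc}_RF\le8\Lambda.\tag{6}$$
Let $D$ be the union of the cells containing a nonexceptional observation with label $-1$. Then $G=1-2\cdot1_D$ predicts every nonexceptional observation correctly. By Lemma 7, it has weight at most $7N^{5/6}$.

### 5.3. *Early times: $C_n(F)>\delta^2$.*

Let $e^{-\lambda}=\sqrt\theta$. By (a), $C_n(\lambda G)\le7\sqrt\theta<\delta^2/2$. So Lemma 1 applies to $\lambda G$, with $\varepsilon=\delta^2/4$, $B=7\lambda N^{5/6}$ and $\xi_n^s=0$. It gives
$$\log\frac{B_t}B\le\sum_{s\le t}\frac{a_s}{B_{s-1}}\le\sum_{s\le t}\frac{a_s^2}{2\varepsilon}\le\frac1{2\varepsilon^2}.$$
Hence $\Lambda=O(N^{5/6})$ [compare Mukherjee, Rudin and Schapire (2013), Lemma 4].

Let $\sigma$ be the Bayes prediction, which is $1$ on $I_1$ and $-1$ on $I_2$. Let $u$ be the step function that equals $\sup_R\sigma F$ on each block $R$. Unmarked integrals are over $I_1\cup I_2$ with respect to $dx$. By (5), (4) and (6), for large $k$,
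$$\int wu=\int w(u-\sigma F)\le8\Lambda N^{-8/9+o(1)}\le\tfrac14.\tag{7}$$

By (b), the constant hypothesis shows that $\tanh a_1\ge1-2\delta$. Thus $C_n(F)\le C_n(F_n^1)\le2\sqrt\delta=1/8$, by (2). An observation in a block whose label equals $\sigma$ has loss at least $e^{-u}$, so (c) gives
$$\frac12\int_{I_1}e^{-u}+\frac\theta2\int_{I_2}e^{-u}\le\frac18.$$
Consequently $\int wu^+\ge\int_{I_1}(1-e^{-u})\ge3/4$, and (7) yields $\int wu^-\ge1/2$. Also $\int(u^-)^6\le720\int e^{-u}\le720/\theta$. By Hölder's inequality,
$$\frac12\le\Big(\int w^{3/2}\Big)^{2/3}\Big(\frac{720}\theta\Big)^{1/6}\Big(\int1\{u<0\}\Big)^{1/6}.$$
So $P_X[u<0]$ is at least a positive constant. On this set $\operatorname{sgn}F\ne\sigma$ and $|2p-1|\ge1/3$, which gives the required bound.

### 5.4. *Late times: $C_n(F)\le\delta^2$.*

For each observation that $G$ misclassifies, choose a pair $A_i$ containing $X_i$ and no other observation. A short interval around $X_i$ will do, balanced if necessary by a short interval free of data. Then
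$$G'=G+\sum_i2Z_i1_{A_i}$$
satisfies $Z_jG'(X_j)=1$ for every $j$. For large $k$ its weight is at most $7N^{5/6}+12\theta n\le13\theta n$. Since the algorithm is exact, (2) gives, for every $s$,
$$C_n(F_n^{s-1})=\tilde\Delta_n^{s-1}(G')\le13\theta n\,C_n(F_n^{s-1})\tanh a_s.$$
Concavity of $\tanh$ on $[0,\infty)$ implies $\log\cosh a\ge\frac12a\tanh a$. Defining $\kappa>0$ by $C_n(F)=e^{-4\kappa}$, we obtain
$$4\kappa=\sum_{s\le t}\log\cosh a_s\ge\frac{\Lambda}{26\theta n}.$$
By (6), at most $832\theta n$ cells have oscillation $\kappa$ or more. By Markov's inequality, the number of observations with $Z_iF(X_i)<\kappa$ is at most $nC_n(F)^{3/4}\le\delta n/16$.

Consider the observations in $I_3$ with label $-1$. Discard the exceptional ones, then those with $Z_iF(X_i)<\kappa$, and then those in cells of oscillation $\kappa$ or more. At least
$$(\delta/4-6\theta-\delta/16-832\theta)n\ge\delta n/8$$
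remain. They lie in distinct cells, and $F<0$ throughout each of these cells, whereas $p=2/3$ there. Each cell has probability $\delta/N$, so
$$L_\infty(F)-L_\infty(F_{\mathrm B})\ge\frac13\cdot\frac{\delta n}8\cdot\frac\delta N=\frac{\delta^2\theta}{24}.$$

Thus, for $n=\theta2^{3^k}$ and large $k$, with probability at least $1/3$ the excess error is bounded below by a fixed positive constant for all $t\ge1$ simultaneously. This proves Theorem 2. □
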